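\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{{\rm E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\PE}{\hat{P}_{\rm E}}
\newcommand{\PS}{\hat{P}_{\rm S}}
\newcommand{\RE}{R_{\rm E}}

\begin{document}

\title{The Price of Protecting Predictive Densities\\ against Misspecification under the Wasserstein Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the $L^2$ Wasserstein loss, plug-in densities form a complete class for a location-scale family, but they are inconsistent when the family is wrong.
We ask how much risk must be given up on the family in order to be no worse than the empirical distribution at every distribution on $\mathbb{R}^d$ with finite variance.
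For the normal model, and for every sub-Gaussian log-concave family, the price is $\exp(-n^{(1-2/d)_++o(1)})$, where $n$ is the sample size.
For bounded densities with compact disconnected support it is $\exp(-n^{(1-4/d)_++o(1)})$, and no bounded sub-Gaussian family has a smaller exponent.
The parametric rate can be kept for all such families if and only if $d \geq 5$.
\end{abstract}

\section{Introduction}
Let $x^n=(x_1,\ldots,x_n)$ be a random sample from a distribution $P$ on $\mathbb{R}^d$ with finite variance $v(P)=\E\|x_1-\E x_1\|^2$.
A predictive distribution $\hat{P}$ assigns to each sample a distribution with finite variance, and its risk under the $L^2$ Wasserstein loss is
\[
R(P,\hat{P}) = \E\, W_2(P,\hat{P})^2 .
\]
When nothing is known about $P$, the default choice is the empirical distribution $\PE=n^{-1}\sum_i \delta_{x_i}$, whose risk we denote by $\RE(P)$.
We call $\hat{P}$ \emph{safe} if
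\[
R(P,\hat{P}) \leq \RE(P)
\]
for every $P$ with finite variance. No constant factor or remainder term is allowed.
Now suppose that $P$ is believed to lie in a location-scale family $\{F_\theta\}$, where $F_\theta$ has density $\sigma^{-d}f((z-\mu)/\sigma)$ for $\theta=(\mu,\sigma)$.
We define the \emph{price of safety} by
\[
\Delta_n(f) = \sup_{\hat{P}} \ \inf_{\hat{P}_* \ {\rm safe}} \ \sup_{\theta} \ \frac{R(F_\theta,\hat{P}_*)-R(F_\theta,\hat{P})}{\sigma^2}.
\]
It is the extra risk on the family that suffices to replace any predictive distribution by a safe one.

The case where the family is correct was studied by \citet{MS}.
They proved that plug-in densities form a complete class, identified the Bayesian predictive densities, and improved on the best equivariant one in normal models.
A good plug-in density has risk $O(n^{-1})$, whereas the empirical distribution has risk at least of order $n^{-2/d}$; see \citet{DSS} and \citet{FG} for its rates.
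However, the risk of a plug-in density does not tend to zero if $f$ is misspecified.
The same holds for minimum Wasserstein distance fits \citep{Bernton,AM}.

Compromises between a working model and a larger model go back to \citet{HL} and \citet{Bickel}.
In regular parametric problems they are costly: an estimator that selects a true submodel with probability tending to one has unbounded normalized maximum risk \citep{LP}.
In function estimation, \citet{OS} mixed parametric and kernel estimates, and \citet{BLZ} showed that superefficiency need not spoil the minimax rate.
For the Wasserstein loss, \citet{NWB} improved on the rate of the empirical distribution over classes of smooth densities.
These guarantees concern limits or rates, and they do not give safety.
Our construction uses the known fact that testing in Wasserstein distance can be easier than estimation \citep{DoBa,DR}.
Wasserstein goodness-of-fit tests for parametric families were developed by \citet{HMS}.

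Here we determine the exponent of $\Delta_n(f)$ for two classes of bounded sub-Gaussian densities:
\[
\log \frac{1}{\Delta_n(f)} =
\begin{cases}
n^{(1-2/d)_++o(1)} & \text{if $f$ is log-concave,}\\
n^{(1-4/d)_++o(1)} & \text{if the support of $f$ is compact and disconnected.}
\end{cases}
\]
The second exponent is the worst possible.
In particular, in the normal model with $d\geq 3$, any predictive density can be modified at a stretched exponential cost so that it dominates the empirical distribution over all distributions with finite variance.
For $d\leq 4$, in contrast, there are families on which safety slows the rate from $n^{-1}$ to $n^{-1/2}$.

The modification is a preliminary test procedure.
A distribution with $O(n)$ atoms is at distance at least of order $n^{-1/d}$ from $f$, while a test can certify agreement with $f$ at a finer scale.
The difficulty is that a test sometimes errs, and that it cannot detect a small mass placed far away, although such a mass may determine the risk.
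We pay for both defects with gains obtained by shrinking the empirical distribution.

Section 2 collects transport inequalities and facts on multinomial goodness of fit.
Section 3 constructs the shrinkage rule.
Section 4 proves the upper and lower bounds on the price and applies them to the normal model.
Section 5 discusses what remains open.

\section{Preliminaries}
Throughout, $r=\log n$.
The letters $C,c$ denote positive constants that may change from line to line.
They depend only on $d$ and, in Section 4, on $f$ and an exponent $\gamma$.
We assume that $n$ exceeds a threshold depending on the same quantities only.
Cubes are parallel to the axes.
For a closed cube $S$, we write $\pi_S$ for the nearest point projection onto $S$ and $\pi_S P$ for the image of $P$.

\subsection{Wasserstein distance}
Let $V$ be the total variation distance, $\chi^2$ the chi-square divergence, and $H$ the Hellinger distance, $H(P,Q)^2=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$.
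Recall that $H^2/2\leq V\leq H$, that $W_2^2$ is jointly convex under mixing, and that $W_2^2\leq dh^2V$ for distributions on a cube of side $h$.

\begin{lemma}[\citet{Bobkov,Liu}]\label{lem_chi}
If $Q$ has a log-concave density supported in a cube of side $h$, then $W_2(P,Q)^2\leq Ch^2\chi^2(P,Q)$ for every $P$.
\end{lemma}

Indeed, the Poincar\'e constant $C_Q$ of a log-concave $Q$ is at most $Cv(Q)$ \citep{Bobkov}, and $W_2(P,Q)^2\leq 2C_Q\chi^2(P,Q)$ by Theorem 1.1 of \citet{Liu}.
The latter is stated for smooth positive densities.
The general case follows by convolving $P$ and $Q$ with ${\rm N}_d(0,\varepsilon I_d)$, which preserves log-concavity and does not increase $\chi^2$, and letting $\varepsilon\to0$.
We need a Hellinger version, which is close to (1.2) of \citet{Liu}.

\begin{lemma}\label{lem_hel}
Let $P$ and $Q$ have densities $p$ and $q$ supported in a cube of side $h$, with $q$ log-concave.
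Then $W_2(P,Q)\leq Ch\,H(P,Q)$.
\end{lemma}
\begin{proof}
Put $\varepsilon=\int(p-2q)_+$ and let $\tilde{P}$ have density $\min(p,2q)+\varepsilon q$.
Where $p>2q$ we have $(\sqrt p-\sqrt q)^2\geq p/12$, so $V(P,\tilde P)\leq\varepsilon\leq 12H(P,Q)^2$.
Also,
\[
\chi^2(\tilde P,Q)\leq\int_{q>0}(\min(p/q,2)-1)^2q\leq(1+\sqrt2)^2H(P,Q)^2 .
\]
Apply $W_2^2\leq dh^2V$ to $(P,\tilde P)$ and Lemma \ref{lem_chi} to $(\tilde P,Q)$.
\end{proof}

Given a cube $B$ of side $h_0$, let $\mathcal{D}_j$ be its partition into $2^{jd}$ cubes of side $h_j=2^{-j}h_0$.
Write $H_j$ and $V_j$ for the distances between the vectors of cell probabilities on $\mathcal{D}_j$.
The next lemma is a variant of the dyadic bounds of \citet{DSS} and \citet{FG}.

\begin{lemma}\label{lem_dyadic}
Let $P$ and $Q$ be distributions on $B$, where $Q$ has a density.
Let $s=4$, or let $s=2$ and assume that this density is log-concave.
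Then, for $0\leq J\leq J'$,
\[
W_2(P,Q)\leq C\Big(\sum_{j=1}^J h_jH_j(P,Q)^{2/s}+h_JV_{J'}(P,Q)^{1/2}+h_{J'}\Big).
\]
\end{lemma}
\begin{proof}
Put $M_j=\sum_{I\in\mathcal{D}_j}P(I)Q(\cdot\mid I)$, where $Q(\cdot\mid I)$ means the uniform distribution on $I$ if $Q(I)=0$.
Then $M_0=Q$, $H(M_j,Q)=H_j(P,Q)$ and $V(M_j,Q)=V_j(P,Q)$.
Hence $H(M_j,M_{j-1})\leq2H_j(P,Q)$.

Both $M_j$ and $M_{j-1}$ give mass $P(I)$ to each $I\in\mathcal{D}_{j-1}$, so we may transport within these cells.
This gives $W_2(M_j,M_{j-1})^2\leq dh_{j-1}^2H(M_j,M_{j-1})$.
In the log-concave case, Lemma \ref{lem_hel} gives instead
\[
W_2(M_j,M_{j-1})^2\leq Ch_{j-1}^2\sum_{I\in\mathcal{D}_{j-1}}P(I)\,H(M_j(\cdot\mid I),Q(\cdot\mid I))^2=Ch_{j-1}^2H(M_j,M_{j-1})^2 .
\]
To couple $P$ with $M_J$, match as much mass as possible within the cells of $\mathcal{D}_{J'}$ and the rest within the cells of $\mathcal{D}_J$.
The rest has mass $V_{J'}(P,M_J)\leq2V_{J'}(P,Q)$, so $W_2(P,M_J)^2\leq dh_{J'}^2+2dh_J^2V_{J'}(P,Q)$.
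The triangle inequality completes the proof.
\end{proof}

\subsection{Multinomial goodness of fit}
Let $\hat p$ be the vector of relative frequencies in $m\geq2$ independent draws from a probability vector $p$ on $N$ cells.
Since $H^2$ is bounded by both the chi-square and the Kullback--Leibler divergence, the mean of Pearson's statistic and Theorem 11.2.1 of \citet{CT} give the following.

\begin{lemma}\label{lem_types}
We have $\E H(\hat p,p)^2\leq N/m$ and $\Pr(mH(\hat p,p)^2>N\log(m+1)+x)\leq e^{-x}$ for $x>0$.
\end{lemma}

When there are more cells than draws, we use a weighted form of the empty cell statistic of \citet{David}; see also \citet{Paninski}.

\begin{lemma}\label{lem_empty}
Let $q$ be a probability vector with $\max_Iq_I\leq1/m$, and let
\[
T=\sum_I(1-q_I)^{1-m}\,1(\hat p_I=0).
\]
Then $\Pr(|T-\E T|\geq x)\leq2\exp(-2x^2/(e^2m))$ for $x>0$, and
\[
\binom m2\frac{V(p,q)^2}{N}\leq \E T-(N-1)\leq em\,V(p,q).
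\]
\end{lemma}
\begin{proof}
The weights lie in $[1,e]$, so changing one draw changes $T$ by at most $e$.
The deviation bound is then the inequality of \citet{McDiarmid}.
If $p=q$, then $\E T=N-1$, and a maximal coupling of the draws gives the upper bound.
For $\varphi(u)=(1-u)^m$ we have $(1-q_I)^{1-m}\varphi'(q_I)=-m$, and hence
\[
\E T-(N-1)=\sum_I(1-q_I)^{1-m}\{\varphi(p_I)-\varphi(q_I)-\varphi'(q_I)(p_I-q_I)\}.
\]
By convexity and Taylor's formula, the $I$-th term is at least $\binom m2(q_I-p_I)_+^2$.
The Cauchy--Schwarz inequality gives the lower bound.
\end{proof}

\section{Shrinkage of the empirical distribution}
We now construct the rule to be used when the family is rejected.
It must improve on $\PE$ by two margins.
One is proportional to $v(P)$ and will cover the errors of the test.
The other is proportional to the second moment of the extreme tail of $P$ and will cover unobserved mass.

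For the first margin, let $\hat m$ be the average, over all triples of observations, of the coordinatewise midrange of the triple.
Let $\hat P_0$ be the empirical distribution of the points $(1-t)x_i+t\hat m$, where $t=1/(100n)$.

\begin{lemma}\label{lem_bulk}
For every $P$, $R(P,\hat P_0)\leq\RE(P)-v(P)/(2000n^2)$.
\end{lemma}
\begin{proof}
Assume that $P$ has mean zero and write $v=v(P)$.
Given the sample, let $(X,Y)$ be an optimal coupling of $\PE$ and $P$.
Taking expectations in
\[
\|(1-t)X+t\hat m-Y\|^2=(1-t)\|X-Y\|^2+t\|\hat m-Y\|^2-t(1-t)\|X-\hat m\|^2
\]
gives
\[
R(P,\hat P_0)\leq(1-t)\RE(P)+2t\,\E[\bar x^\top\hat m]+t^2\E\|X-\hat m\|^2 .
\]
The squared midrange of three numbers is at most half their sum of squares.
Thus $\E\|\hat m\|^2\leq3v/2$ and $\E\|X-\hat m\|^2\leq5v$, and it suffices to prove
\begin{equation}\label{eq_key}
n\RE(P)-2n\E[\bar x^\top\hat m]\geq v/10 .
\end{equation}
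Since $W_2^2$ is at least the sum of the squared distances between the marginals, we may assume $d=1$.

Let $q$ be the quantile function of $P$, let $\bar q(u)=\int_0^uq$, and let $\phi_k$ be the orthonormal Legendre polynomials on $(0,1)$.
Write $q=a\phi_1+q_1$ with $q_1$ orthogonal to $\phi_0$ and $\phi_1$.
Then $v=a^2+b^2$, where $b=\|q_1\|_2$.
Put $\beta_i(u)=\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}$.
The quantile representation of $W_2$ gives
\[
\RE(P)\geq\frac1n\sum_{i=1}^n{\rm Var}\,x_{(i)}=v-n\sum_{i=1}^n\langle\beta_i,q\rangle^2 .
\]
The Bernstein--Durrmeyer operator $q\mapsto n\sum_i\langle\beta_i,q\rangle\beta_i$ has eigenfunctions $\phi_k$ with eigenvalues $\prod_{j=1}^k(n-j)/(n+j)$ \citep{Derriennic}.
Therefore,
\begin{equation}\label{eq_spec}
n\RE(P)\geq\frac{2n}{n+1}a^2+\frac{6n^2}{(n+1)(n+2)}b^2 .
\end{equation}

Twice the midrange of a triple is its sum minus its median.
Hence $2n\E[\bar x\hat m]=3v-\Lambda(q,q)$, where the joint density of three order statistics and an integration by parts give
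\begin{align*}
\Lambda(q,q)&=\E[(x_1+x_2+x_3)\,{\rm med}(x_1,x_2,x_3)]\\
&=6\int u(1-u)q^2+6\int(1-2u)q\bar q=6\int u(1-u)q^2+6\int\bar q^2 .
\end{align*}
The last expression defines a nonnegative quadratic form on all functions with mean zero.
For such a function $g$, another integration by parts gives
\[
\Lambda(\phi_1,g)=\sqrt3\int(-14u^3+21u^2-6u)g=\frac65\langle\phi_1,g\rangle-\frac{\sqrt{21}}{10}\langle\phi_3,g\rangle .
\]
Thus $\Lambda(q,q)\geq\frac65a^2-\frac{\sqrt{21}}5|a|b\geq1.116a^2-2.5b^2$.
By \eqref{eq_spec}, the left side of \eqref{eq_key} is at least $0.116a^2+0.5b^2-Cv/n\geq v/10$.
\end{proof}

For the second margin, fix $A\geq1$ and consider the random cube
\[
S=x_1+A\|x_1-x_2\|\,[-1,1]^d=\prod_{j=1}^d[b_j^-,b_j^+],
\]
which contains $x_1$ and $x_2$.
Let $K_j$ be the number of $i$ with $x_{ij}>b_j^+$, and let $\hat P_+$ be the empirical distribution of the points with coordinates
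\[
x_{ij}-r^{-2}w(K_j)(x_{ij}-b_j^+)_+,\qquad w(k)=(k+r^4)^{-\alpha},\quad\alpha=1-1/r .
\]
Thus exceedances are shrunk more when they are fewer.
Define $\hat P_-$ in the same way from the lower faces of $S$.
The constants below do not depend on $A$.

\begin{lemma}\label{lem_tail}
Put $p_j=P\{y:y_j>b_j^+\}$ and $\tau_j^2=\int(y_j-b_j^+)_+^2\,\dd P(y)$. Then
\[
R(P,\hat P_+)\leq\RE(P)+\frac{Cv(P)}{rn^2}-r^{-12}\sum_{j=1}^d\E\big[\tau_j^2\,1(np_j\leq r^4)\big].
\]
\end{lemma}
\begin{proof}
Given the sample, let $(X,Y)$ be an optimal coupling of $\PE$ and $P$.
Put $Z=(X_j-b_j^+)_+$ and $Z'=(Y_j-b_j^+)_+$, and let $\hat g$ and $g$ be their nonincreasing rearrangements on $(0,1)$.
We have $Z(X_j-Y_j)\geq Z(Z-Z')$, and the mean of $ZZ'$ under the coupling is at most $\langle\hat g,g\rangle$.
Moving $X$ while keeping the coupling therefore gives $W_2(P,\hat P_+)^2\leq W_2(P,\PE)^2-\sum_j\Gamma_j$, where
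\[
\Gamma_j=r^{-2}w(K_j)\big(\|\hat g\|_2^2-\|g\|_2^2+\|\hat g-g\|_2^2\big)-r^{-4}w(K_j)^2\|\hat g\|_2^2 .
\]

Condition on $x_1,x_2$ and drop the index $j$. We may assume $p>0$.
Put $\lambda=np$, let $a$ and $b^2$ be the mean and variance of $Z'$ given $Z'>0$, and put $M=a^2+b^2$, so that $\tau^2=pM$.
We have $K\sim{\rm Bin}(n-2,p)$.
The function $\hat g-g$ vanishes outside an interval of length $\max(K,\lambda)/n$.
Applying the Cauchy--Schwarz inequality to its integral, we get
\begin{equation}\label{eq_gain}
nr^2\,\E[\Gamma\mid K]\geq w(K)\Big\{(K-\lambda)M+\frac{Kb^2+(K-\lambda)^2a^2}{\max(K,\lambda)}\Big\}-r^{-2}w(K)^2KM .
\end{equation}

We bound the expectations of the three terms in units of $u=\lambda\ell^{-1-\alpha}$, where $\ell=\lambda+r^4$.
Note that $1\leq\ell^{1-\alpha}\leq C$.
Let $K'\sim{\rm Bin}(n-3,p)$.
From $\E[\{(K'+1)(K'+2)\}^{-1}]\leq\{(n-2)p\}^{-2}$, the reverse Minkowski inequality with exponent $-2$, and Jensen's inequality,
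\[
\E(K'+r^4)^{-k}\leq(\ell-4)^{-k}\qquad(0<k\leq2).
\]
We have ${\rm Cov}(w(K),K)=(n-2)p(1-p)\E[w(K'+1)-w(K')]$ and $\E K=\lambda-2p$.
Since $w$ is convex and decreasing,
\[
\E[w(K)(K-\lambda)]\geq-\alpha\lambda(\ell-4)^{-1-\alpha}-2p(\ell-4)^{-\alpha}\geq-u\{\alpha+C(p+r^{-2})\}.
\]
Next, let $U$ be either $K$ or $(K-\lambda)^2$.
In both cases $\E U\geq(n-2)p(1-p)$ and $\E U^2\leq C\lambda(1+\lambda)$.
Also $\E(K-\lambda)^2\leq2\lambda$, so $\E[U|K-\lambda|]\leq C\lambda\sqrt\ell$.
Since
\[
\frac{w(K)}{\max(K,\lambda)}\geq\ell^{-1-\alpha}\Big(1+\frac{(K-\lambda)_+}{\ell}\Big)^{-2}\geq\ell^{-1-\alpha}\Big(1-\frac{2|K-\lambda|}{\ell}\Big),
\]
we obtain $\E[w(K)U/\max(K,\lambda)]\geq u\{1-C(p+r^{-2})\}$.
Finally,
\[
\E[w(K)^2K]=(n-2)p\,\E[w(K'+1)^2]\leq\lambda(\ell-4)^{-2\alpha}\leq Cu .
\]
Substituting these bounds into \eqref{eq_gain} and using $1-\alpha=1/r$,
\[
\E[\Gamma\mid x_1,x_2]\geq r^{-2}\tau^2\ell^{-1-\alpha}\Big(\frac1{2r}-Cp\Big).
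\]
If $\lambda\leq r^4$, the right side is at least $r^{-12}\tau^2$.
It is negative only if $p\geq c/r$, and then it is at least $-Cr^{-2}\tau^2p/(np)^2\geq-C\tau^2/(rn^2)$.
Since $b_j^+\geq x_{1j}$, we have $\sum_j\E\tau_j^2\leq2v(P)$, and the lemma follows.
\end{proof}

Let $\PS=(\hat P_0+\hat P_++\hat P_-)/3$.
It has at most $3n$ atoms, and they lie in every cube that contains the sample.

\begin{proposition}\label{prop_shr}
For every $P$ with finite variance,
\[
R(P,\PS)\leq\RE(P)-\frac{c\,v(P)}{n^2}-\frac{1}{3r^{12}}\,\E\Big[1\big(nP(S^c)\leq r^4\big)\int\dist(y,S)^2\,\dd P(y)\Big].
\]
\end{proposition}
\begin{proof}
By convexity of $W_2^2$, we may average Lemma \ref{lem_bulk}, Lemma \ref{lem_tail} and its mirror image.
The squared distance from $y$ to $S$ is the sum of the squared exceedances over the $2d$ faces, and each exceedance has probability at most $P(S^c)$.
\end{proof}

\section{Location-scale family}
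Let $f$ be a density on $\mathbb{R}^d$ with mean zero and covariance matrix $I_d$ such that
\begin{equation}\label{eq_f}
\sup_zf(z)<\infty,\qquad\int e^{a\|z\|^2}f(z)\,\dd z<\infty\quad\text{for some }a>0 .
\end{equation}
Put $\theta_0=(0,1)$, and equip the parameters with the Euclidean norm $|\theta|^2=\|\mu\|^2+d\sigma^2$.
We use the following pointwise form of the complete class result in Proposition 4.1 of \citet{MS}, which rests on the inequality of \citet{Gelbrich}.

\begin{lemma}[\citet{MS}]\label{lem_ms}
We have $W_2(F_\theta,F_{\theta'})=|\theta-\theta'|$.
If $\hat P$ has mean $\hat\mu$ and covariance matrix $\hat\Sigma$, then $\hat\theta=(\hat\mu,d^{-1}{\rm tr}\,\hat\Sigma^{1/2})$ satisfies $|\hat\theta-\theta|\leq W_2(F_\theta,\hat P)$ for every $\theta$.
\end{lemma}

\subsection{Upper bound}
Let $s=2$ if $f$ is log-concave and $s=4$ otherwise.
Assume $d>s$ and fix $0<\gamma<1-s/d$.
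Put
\[
L=n^\gamma,\qquad\rho=\sqrt{L/n}=n^{-1/d-2\beta},\qquad\delta=\frac{\beta}{d+7},\qquad m=\lfloor n/2\rfloor ,
\]
where the second relation defines $\beta>0$.
We use the dyadic partitions of $B=[-r,r]^d$, with
\[
J=\lfloor(1/d-\delta)\log_2n\rfloor,\quad J'=\lceil(1/d+\delta)\log_2n\rceil,\quad N=2^{J'd},\quad\varepsilon_j^2=(2^{jd}r+L)/m .
\]
Let $\Theta=\{\theta:|\theta-\theta_0|\leq\rho\}$ and $G_\theta=F_\theta(\cdot\mid B)$.
By \eqref{eq_f}, for $\theta\in\Theta$,
\begin{equation}\label{eq_trunc}
V(\pi_BF_\theta,G_\theta)\leq F_\theta(B^c)\leq n^{-2},\qquad W_2(F_\theta,G_\theta)\leq n^{-1}.
\end{equation}
For $I\in\mathcal{D}_{J'}$ and $\theta\in\Theta$, the vertices of $(I-\mu)/\sigma$ are within $Cr\rho\leq h_{J'}$ of those of $I$.
As $f$ is bounded, $|F_\theta(I)-F_{\theta_0}(I)|\leq Cr\rho h_{J'}^{d-1}$. Summing over $I$,
\begin{equation}\label{eq_fine}
V_{J'}(G_\theta,G_{\theta_0})\leq Cr^d\rho\,2^{J'}+2n^{-2}\leq n^{-3\beta/2}.
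\end{equation}
Also $G_{\theta_0}(I)\leq Cr^d/N\leq1/m$ for $I\in\mathcal{D}_{J'}$.

From the first $n-m$ observations, compute the pilot estimate $\check\theta=(\check\mu,\check\sigma)$, where $\check\mu$ is their mean and $d\check\sigma^2$ is their mean squared distance from $\check\mu$.
If $\check\sigma=0$, reject the family.
Otherwise put $y_i=(x_i-\check\mu)/\check\sigma$, and let $\hat Q$ be the empirical distribution of the last $m$ of the points $\pi_By_i$.
Let $T$ be the statistic of Lemma \ref{lem_empty} for these $m$ points, the cells $\mathcal{D}_{J'}$ and $q_I=G_{\theta_0}(I)$.
Accept the family if and only if the following three conditions hold.
\begin{itemize}
\item[(T1)] $\sum_{i=1}^n\dist(y_i,B)^2\leq L$.
\item[(T2)] For some $\theta\in\Theta$, $H_j(\hat Q,G_\theta)\leq2\varepsilon_j$ for all $1\leq j\leq J$.
\item[(T3)] $T\leq N-1+mn^{-\beta}$.
\end{itemize}
Given a predictive distribution $\hat P$, take $\hat\theta$ from Lemma \ref{lem_ms}, and let $\hat\theta_*$ be its projection onto the ball $\{\theta:|\theta-\check\theta|\leq\rho\check\sigma\}$.
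Taking $A=r\sqrt L$ in the definition of $\PS$, we set
\[
\hat P_*=\begin{cases}F_{\hat\theta_*}&\text{if the family is accepted,}\\ \PS&\text{otherwise.}\end{cases}
\]

We first describe what acceptance certifies.
Fix any $P$ with finite variance.
For a parameter value $\eta=(\mu,\sigma)$, let $P^\eta$ be the law of $(x_1-\mu)/\sigma$.
Call $\eta$ \emph{compatible} with $P$ if the following hold.
\begin{itemize}
\item[(C1)] $\int\min(\dist(y,B)^2,L)\,\dd P^\eta(y)\leq r^2L/m$.
\item[(C2)] For some $\theta\in\Theta$, $H_j(\pi_BP^\eta,G_\theta)\leq3\varepsilon_j$ for all $1\leq j\leq J$.
\item[(C3)] $V_{J'}(\pi_BP^\eta,G_{\theta_0})\leq n^{-3\delta}$.
\end{itemize}

\begin{lemma}\label{lem_power}
If $\check\theta$ is not compatible with $P$, then the conditional probability of acceptance given the first $n-m$ observations is at most $n^{-3}$.
\end{lemma}
\begin{proof}
Suppose (C1) fails.
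The last $m$ of the variables $U_i=\min(\dist(y_i,B)^2/L,1)$ are conditionally independent with mean greater than $r^2/m$, and (T1) forces their sum to be at most one.
Since $e^{-u}\leq1-u/2$ on $[0,1]$, this has probability at most $e^{1-r^2/2}$.

If (C2) fails and (T2) holds, then $H_j(\hat Q,\pi_BP^{\check\theta})>\varepsilon_j$ for some $j$.
By Lemma \ref{lem_types}, this has probability at most $Je^{-L}$.

If (C3) fails, Lemma \ref{lem_empty} gives $\E T-(N-1)\geq cmn^{-(d+6)\delta}\geq2mn^{-\beta}$.
Then (T3) has probability at most $2\exp(-cmn^{-2\beta})\leq2e^{-cL}$.
\end{proof}

Let $B'=[-r^2\sqrt L,r^2\sqrt L]^d$.

\begin{lemma}\label{lem_close}
There is a constant $\kappa>0$, depending only on $d$, $s$ and $\gamma$, such that for every $\eta$ compatible with $P$ and every $\theta'\in\Theta$,
\[
W_2(\pi_{B'}P^\eta,F_{\theta'})\leq\omega:=n^{-1/d-\kappa}.
\]
\end{lemma}
\begin{proof}
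Take $\theta$ from (C2).
By (C3) and \eqref{eq_fine}, $V_{J'}(\pi_BP^\eta,G_\theta)\leq2n^{-3\delta}$.
If $f$ is log-concave, so is $G_\theta$.
Since $d>s$, Lemma \ref{lem_dyadic} gives
\begin{align*}
W_2(\pi_BP^\eta,G_\theta)&\leq Cr^2\big\{(L/n)^{1/s}+2^{J(d/s-1)}n^{-1/s}+2^{-J}n^{-3\delta/2}+2^{-J'}\big\}\\
&\leq Cr^2\big\{n^{(\gamma-1)/s}+n^{-1/d-\delta(d/s-1)}+n^{-1/d-\delta/2}\big\},
\end{align*}
and $(\gamma-1)/s<-1/d$.
Next, $\|\pi_{B'}y-\pi_By\|^2\leq\min(\dist(y,B)^2,dr^4L)$, so (C1) gives $W_2(\pi_{B'}P^\eta,\pi_BP^\eta)\leq Cr^3\rho$.
Finally, $W_2(G_\theta,F_{\theta'})\leq n^{-1}+2\rho$ by \eqref{eq_trunc} and Lemma \ref{lem_ms}.
Add the three bounds.
\end{proof}

\begin{theorem}\label{th_upper}
Let $f$ satisfy \eqref{eq_f}.
Let $0<\gamma<1-4/d$, or let $f$ be log-concave and $0<\gamma<1-2/d$.
There are $c>0$ and $n_0$, depending only on $f$ and $\gamma$, such that for $n\geq n_0$ and every predictive distribution $\hat P$,
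\begin{align}
R(P,\hat P_*)&\leq\RE(P)-c\,v(P)/n^2&&\text{for every $P$ with finite variance,}\label{eq_safe}\\
R(F_\theta,\hat P_*)&\leq R(F_\theta,\hat P)+\sigma^2\exp(-cn^\gamma)&&\text{for every $\theta=(\mu,\sigma)$.}\label{eq_price}
\end{align}
\end{theorem}
\begin{proof}
We begin with \eqref{eq_safe}.
For $\eta=(\mu,\sigma)$ put $\tau_\eta^2=\int\dist(y,B')^2\,\dd P^\eta(y)$.
Let $\mathcal{T}$ be the supremum of $\sigma^2\tau_\eta^2$ over all $\eta$ compatible with $P$, with $\mathcal{T}=0$ if there is none.

\emph{The gain of $\PS$.}
Fix a nonrandom compatible $\eta$, and work in the coordinates $(x-\mu)/\sigma$.
By Lemma \ref{lem_close}, $\pi_{B'}P^\eta$ is within $\omega\to0$ of the distribution $F_{\theta_0}$, which has no atoms.
Hence there is $c_1>0$, depending only on $f$, such that
\[
\|x_1\|,\|x_2\|<1/c_1,\qquad\|x_1-x_2\|>c_1
\]
with probability at least $1/2$.
On this event, the cube $S$ of Section 3 satisfies
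\[
[-r-\sqrt L,r+\sqrt L]^d\subset S\subset B' .
\]
The first inclusion and (C1) give $nP^\eta(S^c)\leq nr^2/m\leq r^4$, and the second gives $\dist(y,S)\geq\dist(y,B')$.
Returning to the original coordinates and taking the supremum over $\eta$ in Proposition \ref{prop_shr},
\begin{equation}\label{eq_margin}
R(P,\PS)\leq\RE(P)-c\,v(P)/n^2-r^{-12}\mathcal{T}/6 .
\end{equation}
In particular, $\mathcal{T}$ is finite.

\emph{Acceptance with a compatible pilot.}
Work in the coordinates standardized by $\check\theta$, and write $P'=P^{\check\theta}$ and $\tau=\tau_{\check\theta}$.
By (T1), the sample lies in $B'$, and so do the atoms of $\PS$.
Since $f$ is bounded, $3n$ balls of radius $cn^{-1/d}$ cover at most half of its mass.
Thus $W_2(\PS,F_{\theta_0})\geq cn^{-1/d}$.
For $x\in B'$ we have $\|x-y\|^2\geq\|x-\pi_{B'}y\|^2+\dist(y,B')^2$, so Lemma \ref{lem_close} gives
\[
W_2(P',\PS)^2\geq\tau^2+W_2(\pi_{B'}P',\PS)^2\geq\tau^2+cn^{-2/d}.
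\]
In these coordinates $\hat\theta_*\in\Theta$, so the same lemma gives
\[
W_2(P',F_{\hat\theta_*})^2\leq(\tau+\omega)^2\leq(1+r^{-13})\tau^2+(1+r^{13})\omega^2 .
\]
The last term is $o(n^{-2/d})$.
In the original coordinates, the loss of $\hat P_*$ therefore exceeds that of $\PS$ by at most $r^{-13}\mathcal{T}$.

\emph{Acceptance with an incompatible pilot.}
The independent coupling bounds the loss of $\hat P_*$ by $v(P)+C(\|\check\mu-\E x_1\|^2+\check\sigma^2)$.
This bound depends only on the first $n-m$ observations and has mean at most $Cv(P)$.
By Lemma \ref{lem_power}, this case adds at most $Cv(P)n^{-3}$ to the risk.

Altogether, $R(P,\hat P_*)\leq R(P,\PS)+r^{-13}\mathcal{T}+Cv(P)n^{-3}$, and \eqref{eq_safe} follows from \eqref{eq_margin}.

To prove \eqref{eq_price}, write $x_i=\mu+\sigma z_i$ with $z_i\sim f$.
By \eqref{eq_f} and Bernstein's inequality, the event $\mathcal{A}=\{|\theta-\check\theta|\leq\rho\check\sigma\}$ fails with probability at most $Ce^{-cn\rho^2}=Ce^{-cL}$.
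On $\mathcal{A}$ we have $y_i=\mu'+\sigma'z_i$ for some $\theta'=(\mu',\sigma')\in\Theta$ determined by $\check\theta$.
We check the three tests on this event.

First, $\dist(y_i,B)\leq2\|z_i\|1(\|z_i\|>r/3)$, and \eqref{eq_f} gives
\[
\E\exp\{(a/2)\|z_i\|^21(\|z_i\|>r/3)\}\leq1+1/n .
\]
So the probability that $\mathcal{A}$ holds and (T1) fails is at most $e^{1-aL/8}$.
Second, by Lemma \ref{lem_types} and \eqref{eq_trunc}, (T2) holds with the parameter $\theta'$ except with conditional probability $Je^{-L}$.
Third, by \eqref{eq_trunc}, \eqref{eq_fine} and Lemma \ref{lem_empty}, the conditional mean of $T-(N-1)$ is at most $2emn^{-3\beta/2}\leq mn^{-\beta}/2$.
So (T3) fails with conditional probability at most $2e^{-cL}$.

Hence, outside an event of probability $e^{-cL}$, the family is accepted and $\theta$ lies in the ball onto which $\hat\theta$ is projected.
There, Lemma \ref{lem_ms} gives
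\[
W_2(F_\theta,\hat P_*)=|\hat\theta_*-\theta|\leq|\hat\theta-\theta|\leq W_2(F_\theta,\hat P).
\]
For every sample, the loss of $\hat P_*$ is at most $C\sigma^2(1+\max_i\|z_i\|^2)$, whose second moment is at most $Cn\sigma^4$.
By the Cauchy--Schwarz inequality, the exceptional event contributes at most $C\sigma^2\sqrt n\,e^{-cL/2}$.
Decreasing $c$ gives \eqref{eq_price}.
\end{proof}

If a density is required after rejection as well, convolve $\PS$ with ${\rm N}_d(0,n^{-3}v(\PE)I_d)$.
This gives a density unless all observations coincide.
It adds at most $dn^{-3}v(\PE)$ to the loss on the rejection event, so both conclusions of Theorem \ref{th_upper} remain true.

\subsection{Lower bound}
The lower bounds come from a two-point argument, in the manner of the constrained risk inequality of \citet{BL}.

\begin{lemma}\label{lem_two}
Let $\hat P$ be safe, and let $P$ satisfy $8\RE(P)\leq W^2$, where $W=W_2(P,F_{\theta_0})>0$. Then
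\[
R(F_{\theta_0},\hat P)\geq\frac{W^2}{16}\exp\{-n\chi^2(P,F_{\theta_0})\}.
\]
\end{lemma}
\begin{proof}
By safety and Markov's inequality, the event $\{W_2(P,\hat P)<W/2\}$ has probability at least $1/2$ under $P$.
By the Cauchy--Schwarz inequality, it has probability at least $(1+\chi^2(P,F_{\theta_0}))^{-n}/4$ under $F_{\theta_0}$.
On this event, $W_2(F_{\theta_0},\hat P)\geq W/2$.
\end{proof}

Let $\psi_n$ be $n^{-1/2}$ for $d\leq3$, $n^{-1/2}\log n$ for $d=4$, and $n^{-2/d}$ for $d\geq5$.
By Theorem 1 of \citet{FG}, $\RE(P)=O(\psi_n)$ uniformly over the distributions on a fixed compact set.

\begin{theorem}\label{th_lower}
Let $f$ satisfy \eqref{eq_f}.
For all large $n$, every safe $\hat P$ and every $\theta$, the following hold.
\begin{itemize}
\item[(i)] If $f$ is log-concave, then $R(F_\theta,\hat P)\geq\sigma^2\exp\{-Cn^{(1-2/d)_+}(\log n)^6\}$.
\item[(ii)] If the support of $f$ is compact and disconnected, then $R(F_\theta,\hat P)\geq c\sigma^2\psi_n\exp(-Cn\psi_n^2)$.
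\item[(iii)] If $d\leq4$ and $f$ is the uniform density on two disjoint closed cubes, standardized by an affine map, then $R(F_\theta,\hat P)\geq c\sigma^2n^{-1/2}$.
\end{itemize}
\end{theorem}
\begin{proof}
Safety is preserved by changes of location and scale, so we may take $\theta=\theta_0$.

(i) Put $d'=\max(d,2)$ and $t=r^3n^{-1/d'}$.
Let $P$ have density proportional to $e^{tz_1}f(z)$, where $z_1$ is the first coordinate.
Expanding the moment generating function at zero gives $\chi^2(P,F_{\theta_0})\leq Ct^2$ and $W_2(P,F_{\theta_0})\geq\int z_1\,\dd P\geq t/2$.
The distribution $P$ is log-concave, and sub-Gaussian uniformly in $t\leq1$.
For $B=[-r,r]^d$ and $G=P(\cdot\mid B)$, each of $\E W_2(\PE,\pi_B\PE)^2$, $W_2(P,G)^2$ and $V(\pi_BP,G)$ is therefore at most $n^{-2}$.
Apply Lemma \ref{lem_dyadic} to $\pi_B\PE$ and $G$, with $s=2$ and $J=J'=\lceil d^{-1}\log_2n\rceil$.
Together with Lemma \ref{lem_types}, it gives
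\[
\RE(P)^{1/2}\leq\frac2n+Cr\Big(n^{-1/2}\sum_{j=1}^J2^{j(d/2-1)}+2^{-J}\Big)\leq Cr^2n^{-1/d'} .
\]
Thus $8\RE(P)\leq t^2/4$, and Lemma \ref{lem_two} applies.

(ii) Split the support into two nonempty disjoint compact sets.
They have positive mass and are a positive distance apart.
Obtain $P$ from $F_{\theta_0}$ by raising the mass of the first by $t$ and lowering that of the second by $t$, keeping the conditional distributions.
Then $\chi^2(P,F_{\theta_0})\leq Ct^2$ and $W_2(P,F_{\theta_0})^2\geq ct$, while $\RE(P)\leq C\psi_n$ uniformly in $t$.
Apply Lemma \ref{lem_two} with $t$ a sufficiently large multiple of $\psi_n$.

(iii) By (ii), only $d=4$ remains.
It suffices to show that $\RE(P)\leq Cn^{-1/2}$ for all mixtures $P$ of the two uniform distributions, and then to repeat the proof of (ii).
The affine map changes $W_2$ by bounded factors only.
For $k$ observations from one cube, Lemmas \ref{lem_dyadic} and \ref{lem_types} with $s=2$ and $J=J'=\lceil(\log_2k)/4\rceil$ bound the empirical risk by $Ck^{-1/2}$.
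Let $\tilde P$ be the mixture whose weights are the observed frequencies of the two cubes.
Conditioning on these frequencies and using convexity, $\E W_2(\PE,\tilde P)^2\leq Cn^{-1/2}$.
Also $\E W_2(\tilde P,P)^2\leq C\,\E V(\tilde P,P)\leq Cn^{-1/2}$.
\end{proof}

\subsection{The price of safety}
The two theorems have matching exponents.

\begin{corollary}\label{cor_price}
Let $f$ satisfy \eqref{eq_f}. Then $\log(1/\Delta_n(f))\geq n^{(1-4/d)_+-o(1)}$.
Moreover,
\[
\lim_{n\to\infty}\frac{\log\log(1/\Delta_n(f))}{\log n}=
\begin{cases}
(1-2/d)_+&\text{if $f$ is log-concave,}\\
(1-4/d)_+&\text{if $f$ has compact disconnected support.}
\end{cases}
\]
\end{corollary}
\begin{proof}
Theorem \ref{th_upper} gives the required upper bounds on $\Delta_n(f)$ when the exponent is positive.
When it is zero, use $\Delta_n(f)\leq\RE(F_{\theta_0})\to0$.
For the lower bounds, take $\hat P\equiv F_{\theta_0}$ in the definition of $\Delta_n(f)$ and apply Theorem \ref{th_lower}.
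\end{proof}

The plug-in density based on the sample mean and the sample standard deviation has risk $O(\sigma^2/n)$.
Applying Theorem \ref{th_upper} to it, and using Theorem \ref{th_lower} (iii) for the converse, we find the dimensions in which the parametric rate can always be kept.

\begin{corollary}
Every $f$ on $\mathbb{R}^d$ satisfying \eqref{eq_f} admits safe predictive distributions with $\sup_\theta R(F_\theta,\hat P)/\sigma^2=O(n^{-1})$ if and only if $d\geq5$.
\end{corollary}

We close with the normal model $F_\theta={\rm N}_d(\mu,\sigma^2I_d)$, in which the empirical distribution has risk at least $c\sigma^2n^{-2/d}$.

\begin{corollary}
Let $d\geq3$ and $0<\gamma<1-2/d$.
Let $\hat P$ be any predictive density for the normal model, such as the best equivariant one or the hierarchical Bayesian one in Theorem 4.3 of \citet{MS}.
For all large $n$, the risk of $\hat P_*$ exceeds that of $\hat P$ by at most $\sigma^2\exp(-cn^\gamma)$ at every ${\rm N}_d(\mu,\sigma^2I_d)$.
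At the same time, it is strictly smaller than the risk of the empirical distribution at every distribution with finite positive variance.
\end{corollary}

\section{Conclusion}
Under the $L^2$ Wasserstein loss, the benefit of a location-scale family can be kept almost in full without having larger risk than the empirical distribution anywhere, provided that $d\geq3$ for sub-Gaussian log-concave families and $d\geq5$ for general bounded sub-Gaussian families.
The two exponents reflect the least detectable ways of moving a distribution by $n^{-1/d}$ in Wasserstein distance.
A smooth tilt costs $n^{1-2/d}$ in log-likelihood, and a transfer of mass across a gap costs $n^{1-4/d}$.

Several questions remain.
We have not optimized the constants, and the sample size required by our proof is far beyond practical values, so a rule calibrated for moderate $n$ is still needed.
The lower bounds in Corollary \ref{cor_price} use a constant predictive density, and we do not claim that every predictive density incurs the full price.
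For the normal model with $d\leq2$, the exponent is zero, but our bounds do not decide whether a safe rule can have risk $O(\sigma^2/n)$.

\end{document}
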